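# Almost Every Noisy Source Can Be Undone: Minimax Rates for Reward-Free Transfer under Nonlinear State Space Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a known source task can be reused in a target task once we learn the *undo map* from target observations back to source states. Mahajan, Pacchiano and Zhang analyze this problem without target rewards, assuming a linear undo map, a linear optimal $Q$-function and open-loop coverage. We show that generic noisy sources need none of these assumptions. Take arbitrary dynamics with Gaussian noise in $d\ge1$ coordinates, and add a small random smooth drift. Then reward-free transfer through any class of $K$ undo maps takes a number of episodes polynomial in the horizon, the state dimension and $\log K$. Observations may contain action-dependent distractors, and actions may be relabeled. For a Matérn drift of smoothness $\alpha$ and $\log K\gtrsim\log n$, the minimax decoding error after $n$ episodes is
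$$\widetilde\Theta\big(\log K\cdot n^{-d/(2\alpha+d)}\big).$$
The exponent improves with dimension and worsens with smoothness, the reverse of nonparametric regression. We also prove an exponential separation between reward-free transfer and learning from scratch with rewards and true states.

## 1 Introduction

Reinforcement learning (RL) policies are often trained on compact states and deployed on different sensors. The control problem is unchanged, so relearning it is wasteful. It would suffice to learn the *undo map* that recovers the source state from the target observation [Gupta et al., 2022].

Mahajan, Pacchiano and Zhang [2026] ask when this is provably beneficial, given a fully known source and a target that supplies no rewards. Their method, Lumos, matches moments of source states and undone target states. It succeeds experimentally on nonlinear problems, including transfer to pixels. Their guarantee concerns linear undo maps and linearly $Q^\star$-realizable sources, and requires an open-loop action sequence that excites every feature direction. They leave two directions open: going beyond linear realizability, and allowing transformed actions.

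No guarantee can hold for every source. Without rewards, a symmetry of the dynamics or a distractor that imitates them can make the undo map unidentifiable. Even with rewards, a known source can require a number of episodes nearly linear in the number of candidate maps [Amortila et al., 2024].

We show that a small random drift in a noisy source removes both obstacles. The drift varies with the state, and the learner knows it. The next transition therefore serves as a noisy label for the current state. An incorrect undo map can imitate these labels only by encoding the drift, and a class of $K$ maps can encode only $\log K$ nats.

Our contributions are as follows.

I. We give an algorithm, Grain, that minimizes a kernel statistic of one-step residuals. For generic noisy sources, it achieves reward-free transfer with polynomially many episodes, without linearity or coverage. It also handles transformed actions (Section 3).

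II. We prove a lower bound that matches its decoding rate in $n$ and $\log K$, up to logarithms (Section 4).

III. We exhibit sources on which transfer needs $\widetilde O(d\log K)$ episodes, while learning from scratch needs $2^{\Omega(d)}$ (Section 4).

## 2 Problem Setup

**Tasks.** The source has states $s\in\mathbb R^{d_S}$, actions $a\in\mathcal A\subseteq\mathbb R^{d_A}$ and horizon $H$. Write $z=(s,a)\in\mathbb R^D$, where $D=d_S+d_A$. The dynamics are
$$s_0=\bar s+\xi_0,\qquad s_{h+1}=f(z_h)+\xi_{h+1},\qquad 0\le h<H.$$
Here $\bar s$ has any fixed law. The noise vectors $\xi_h$ are independent of each other and of $\bar s$. Their first $d$ coordinates are $\mathcal N(0,I_d)$ and the rest are zero, where $1\le d\le d_S$. The return is any $[0,1]$-valued function of $z_{0:H-1}$.

A possibly nonstationary policy is *$\Lambda$-Lipschitz* if $\|\pi_h(\cdot|s)-\pi_h(\cdot|s')\|_{\rm TV}\le\Lambda|s-s'|$. Gaussian policies with Lipschitz means and a fixed nonsingular covariance are examples.

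**Shared Structure and Undo Map.** A target $T$ has the same dynamics but hides the state. It emits observations $x_0,\dots,x_H$. Each $x_h$ is drawn from an arbitrary kernel given $(s_{0:h},a_{0:h-1},x_{0:h-1})$. We require only that an undo map $U_\star$ satisfies $U_\star(x_h)=s_h$ almost surely. This includes transformations $x_h=\phi_T(s_h)$, stochastic emissions, and distractors that have memory or react to actions.

**Generic Sources.** We take $f=f_0+g\,\mathbf e_1$. The function $f_0$ is measurable and otherwise arbitrary, $\mathbf e_1$ is the first basis vector, and $g:\mathbb R^D\to\mathbb R$ is random. It is drawn once and used at every step of every episode. Let $k(z,z')=k_\eta(z,z')=\exp(-|z-z'|^2/2\eta^2)$.

**Assumption 2.1 (Randomness at scale $\eta$).** For some $\beta_0\in(0,1]$, the drift $g$ has the law of $g_0+\beta_0G_0$. Here $G_0$ is a centered Gaussian process with covariance $k_\eta$, and $g_0$ is an independent continuous random function.

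The assumption remains true if $\beta_0$ is decreased. It holds for any centered continuous Gaussian process whose covariance dominates $\beta_0^2k_\eta$. Our main example is the *Matérn process* of smoothness $\alpha>0$ and amplitude $\sigma\in(0,1]$, with covariance
$$\sigma^2\,\mathbb E_{t\sim{\rm Gamma}(\alpha,1)}\exp(-|z-z'|^2/2t).\tag{1}$$

**Transfer Learning.** Three sets, each of size at most $K\ge2$, are fixed before $g$ is drawn:

- a class $\mathcal U$ of candidate undo maps;
- a family $\mathcal T$ of targets, each with its undo map in $\mathcal U$;
- a class $\Pi$ of $\Lambda$-Lipschitz source policies.

The actual target $T\in\mathcal T$ and source policy $\pi\in\Pi$ may then be chosen with full knowledge of $g$. The learner knows the source, the law of $g$, $\mathcal U$ and $\pi$. It need not know $\mathcal T$, so a single target fixed in advance may be arbitrarily complicated. In the target it sees only observations and its own actions. For networks with finite-precision weights, $\log K$ is proportional to the number of bits in the weights.

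**Objective.** We seek $U\in\mathcal U$ whose target value $V_T^{\pi\circ U}$ is close to the source value $V_S^\pi$. We also study the decoding error at resolution $\eta$ under a target policy $\rho$:
$${\rm err}_\eta(U,\rho)=\mathbb E^{\rho}\min\Big\{1,\ \max_{h<H}|U(x_h)-s_h|^2/\eta^2\Big\}.$$

## 3 Grain: Generic Residual Alignment for Inversion

We first define a score for candidate undo maps (Section 3.1). We then give the algorithm (Section 3.2) and its guarantees (Section 3.3).

### 3.1 A Residual Measure of Undo Map Quality

For a batch of $n\ge2$ episodes, set
$$\iota=\log(10nH),\quad \theta=\Big(1+\frac1{54\iota\eta^2}\Big)^{-d/2},\quad \gamma=\min\{n\beta_0^2,\,1/\theta\},\quad \beta^2=\frac{\gamma}{5nH\iota}.\tag{2}$$
The quantity $\gamma\le n$ will act as a number of labeled examples. It is limited by the total signal $n\beta_0^2$ and by the number $1/\theta$ of distinguishable locations over which the noise spreads a state.

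Since $\beta\le\beta_0$, we can write $g=g'+\beta G$ with $g'$ and $G$ independent and $G$ distributed as $G_0$. The learner obtains this decomposition by drawing $G$ once from its conditional law given $g$.

Index the $nH$ transitions by $t=(i,h)$. A candidate $U$ produces undone points and residuals
$$\hat z_t=(U(x_{i,h}),a_{i,h}),\qquad \hat w_t=\big\langle \mathbf e_1,\ U(x_{i,h+1})-f(\hat z_t)\big\rangle.$$

**Definition 3.1 (Residual Score).**
$$\mathcal L(U)=\frac{\beta^2}{2}\sum_{t,t'}k(\hat z_t,\hat z_{t'})\,\hat w_t\hat w_{t'}-\beta\sum_tG(\hat z_t)\,\hat w_t.$$

**Definition 3.2 (Admissibility).** A candidate is *admissible* if $\max_t|\hat w_t|\le2\sqrt\iota$ and the matrix $[\beta^2k(\hat z_t,\hat z_{t'})]_{t,t'}$ has operator norm at most $1$.

The residuals of $U_\star$ are pure noise. A candidate that imitates the dynamics without knowing $G$ has residuals shifted by $-\beta G$, which the linear term penalizes. The quadratic term prevents a candidate from gaining by biasing its residuals. Admissibility prevents it from collapsing the states.

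### 3.2 Learning the Undo Map

> **Algorithm 1: Grain**
>
> 1. Draw $G$ given $g$. Choose any $U_0\in\mathcal U$.
> 2. For $j=0,\dots,H-1$:
>    - Collect $n$ fresh target episodes with $\pi\circ U_j$.
>    - Let $U_{j+1}$ minimize $\mathcal L$ over the candidates admissible on this batch. If there are none, choose it arbitrarily.
> 3. Output $\pi\circ U_H$.

The algorithm does no separate exploration. Each round extends by one step the time for which the transferred policy imitates the source policy.

### 3.3 Theoretical Analysis

Below, the outer expectation is over $(g,G)$ and the inner one is over the target episodes. The letters $C,c$ denote positive constants, universal unless stated otherwise.

**Theorem 3.3 (Decoding).** Let Assumption 2.1 hold, and let $\mathcal R$ be a set of at most $K^2$ target policies fixed before $g$. Let $\widehat U$ be the admissible minimizer of $\mathcal L$ on $n$ episodes collected with $\rho$. Then
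$$\mathbb E\max_{T\in\mathcal T,\ \rho\in\mathcal R}\mathbb E\big[{\rm err}_\eta(\widehat U,\rho)\big]\ \le\ \mathcal E:=\frac{CH^4\iota^2\log(Kn)}{\gamma}.$$

**Theorem 3.4 (Policy Transfer).** Under Assumption 2.1, Grain uses $nH$ reward-free episodes and satisfies
$$\mathbb E\max_{T\in\mathcal T,\ \pi\in\Pi}\mathbb E\big|V_S^\pi-V_T^{\pi\circ U_H}\big|\ \le\ H\mathcal E+\Lambda H^2\eta\sqrt{\mathcal E}.\tag{3}$$

**Corollary 3.5 (Matérn Sources).** For the prior (1), take $\eta^2=n^{-2/(2\alpha+d)}/(54\iota)$. Then
$$\mathcal E\le C_\alpha\,\iota^{2+\alpha}\,\frac{H^4D\log(Kn)}{\sigma^2}\;n^{-d/(2\alpha+d)}.$$
Consequently, (3) is at most $\epsilon$ for
$$n=\widetilde O\left(\Big(\frac{H^5D\log K}{\sigma^2\epsilon}\Big)^{1+2\alpha/d}+\Big(\frac{\Lambda^2H^8D\log K}{\sigma^2\epsilon^2}\Big)^{(2\alpha+d)/(d+2)}\right).$$
The hidden constants and powers of logarithms depend only on $\alpha$.

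**Remark.** For fixed $\alpha$, this is polynomial even when only one coordinate is noisy. In high dimension, fine-scale randomness is unnecessary. Taking $\eta=1$ gives $1/\theta\ge e^{cd/\iota}$. Thus an analytic drift with covariance $\beta_0^2k_1$ gives $\gamma=n\beta_0^2$ once $d\ge C\iota^2$.

We next remove the finite policy class and the requirement of shared actions. A target has *relabeled actions* if playing $a'$ from a finite set $\mathcal A'$ at observation $x$ executes the source action $W_\star(x,a')$. Candidates are now pairs $(U,W)$, with each $W(x,\cdot):\mathcal A'\to\mathcal A$ onto, and the true pair is a candidate. This is the setting of MDP homomorphisms.

**Corollary 3.6 (Extensions).** Let $\mathcal A$ be finite.

(a) The learner can choose $\pi$ so that its transferred policy competes with the best of *all* $\Lambda$-Lipschitz source policies. The expected suboptimality on the worst target is at most the right side of (3) plus $\beta_0\sqrt{H\log(2|\mathcal A|)}$.

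(b) Suppose distinct source actions are at least $\eta$ apart. With relabeled actions, a variant of Grain satisfies (3) with $\mathcal E$ replaced by $H|\mathcal A'|\mathcal E$.

Since $\beta_0$ may be decreased, the extra term in (a) can be made at most $\epsilon$ at polynomial cost.

## 4 Lower Bounds

We now show that the decoding rate cannot be improved, and that knowledge of the source is essential.

**Theorem 4.1 (Minimax Lower Bound).** Fix $d,\alpha,\sigma$. Take $H=1$, $d_S=d$, $\mathcal A=\{\pm1\}$, $f_0=0$, $\bar s=0$ and the prior (1). There are constants $c,C$ depending on $(d,\alpha)$, and a reward with a $1$-Lipschitz optimal policy $\pi$, such that the following holds. For all $n\ge2$ and $K\ge n^C$, there is a family $\mathcal T$ of at most $K$ targets with linear undo maps for which
$$\mathbb E_g\ \inf_{\rm learner}\ \max_{T\in\mathcal T}\ \mathbb E[{\rm loss}]\ \ge\ c\min\Big\{1,\ \frac{\log K}{\log n}\,n^{-d/(2\alpha+d)}\Big\}.$$
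The learner knows $g$ and $\mathcal T$ and collects $n$ episodes adaptively. The loss may be either ${\rm err}_1$ of an arbitrary output map or the suboptimality of an arbitrary output policy.

Since ${\rm err}_1\le{\rm err}_\eta$ for $\eta\le1$, this matches Corollary 3.5 for decoding, up to logarithms. It also matches the value bound whenever $\log K\ge n^{(d-2)/(2\alpha+d)}$. In particular, at any fixed small accuracy, the sample complexity of transfer is $\widetilde\Theta((\log K)^{1+2\alpha/d})$.

**Remark on the exponent.** Estimating an $\alpha$-smooth function of $d$ variables has squared error $n^{-2\alpha/(2\alpha+d)}$ [Stone, 1982]. The product of that rate and ours is $(\log K)/n$. Within this family, the harder the dynamics are to learn, the easier the transformation is to undo.

**Remark on the order of choices.** The targets cannot be chosen freely after $g$. For every fixed $g$, the construction behind Theorem 4.1 gives two targets that force constant loss for all $n$ (Appendix D).

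**Proposition 4.2 (Exponential Benefit of Transfer).** Take $H=2$, $d_S=d$, $\mathcal A=\{\pm1\}$, $f_0=0$ and $\bar s=0$. Let $g$ be a centered Gaussian process with covariance $k_1$, and let the return be $\mathbf 1\{\langle\mathbf e_1,s_1\rangle>0\}$.

(a) A learner that sees true states and returns, but is not given $g$, needs $3^{d/2}/1600$ episodes to reach expected value $0.55$.

(b) If $\log K$ is polynomial in $d$ and $d$ is large enough, Grain reaches expected value $0.55$ on the worst target in $\mathcal T$ with $\widetilde O(d\log K)$ reward-free episodes.

## 5 Related Work

**Transfer Learning.** Gupta et al. [2022] introduced undo maps, and our protocol follows Mahajan et al. [2026]. We replace their linearity and coverage assumptions by noise and genericity, so the two guarantees are not nested. Liu et al. [2022] obtain bounds independent of the number of states when the target is a deterministic simulator whose actions are corrupted with probability below $1/2$. Their method uses inverse dynamics. In our model, the noise may lie in directions that actions do not affect.

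**RL under Latent Dynamics.** Mhammedi et al. [2020] give polynomial guarantees for linear latent dynamics under nonlinear observations. For unknown Lipschitz latent dynamics, the bounds of Song et al. [2024] are exponential in the latent dimension. Amortila et al. [2024] give a general positive result under pushforward coverability, whose coefficient can be infinite in our model. These works use reward or cost feedback and memoryless emissions. Khemakhem et al. [2020] and Zhang et al. [2026] identify latent states up to a residual symmetry, at the population level.

**Unsupervised Translation.** The closest idea is due to Goldwasser et al. [2023]. They delete a random common fraction $p$ from a finite set of $N$ texts and obtain essentially matching bounds of order $\log K/(p\min\{n,N\})$ for injective translators. The principle that complex sources are easier to translate is theirs. In their model, an incorrect translation can produce an impossible text. Our perturbation changes no supports, our maps need not be injective, and the data depend on the map being learned. These differences require another estimator and lead to the nonparametric exponent.

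**Techniques.** Our notion of genericity follows smoothed analysis [Spielman and Teng, 2004] and prevalence [Sauer et al., 1991]. Up to a constant, $\mathcal L$ is the score of Hyvärinen [2005] for the Gaussian process posterior built from undone data, evaluated at $G$. Its quadratic term is a kernel conditional moment statistic [Muandet et al., 2020]. The $H$ rounds adapt forward training [Ross and Bagnell, 2010]. The lower bound uses Assouad's method.

## 6 Concluding Discussion

For generic noisy sources, known dynamics can replace rewards, paired data and coverage. With a Matérn drift, $n$ target episodes are worth about $n^{d/(2\alpha+d)}$ labeled examples, and no learner can do better in general.

Our guarantees are statistical: minimizing $\mathcal L$ may be computationally hard. They assume Gaussian noise, finite classes and exact knowledge of the source. We have not optimized the powers of $H$. For $d>2$, the value bounds do not match when $\log K<n^{(d-2)/(2\alpha+d)}$, although the decoding bounds do.

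## A Table of Contents

- Appendix B proves Theorem 3.3.
- Appendix C proves Theorem 3.4 and its corollaries.
- Appendix D proves Theorem 4.1 and Proposition 4.2.

## B Proof of the Decoding Guarantee

**Proof Structure.**

1. Show that the true map is admissible.
2. Embed the residuals in the feature space of $k$. Use the randomness of $G$ to show that a candidate whose embedding is far from the true one has a worse score.
3. Use the randomness of the episodes to show that an inaccurate candidate has a distant embedding.

Condition throughout on $g'$, and put $f'=f_0+g'\mathbf e_1$. Fix $T$, $\rho$ and $U$. The *data* are the $n$ episodes, including their hidden states. The points $z_h$ and $\hat z_h$ are determined before $\xi_{h+1}$ is drawn. We will not use that their action components agree.

Let $w_t$ be the residual of $U_\star$, which is the first coordinate of the next noise vector. Write $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$, so that $\|\Phi(z)\|=1$. Define
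$$r=\beta\sum_tw_t\Phi(z_t),\qquad \hat r=\beta\sum_t\hat w_t\Phi(\hat z_t),\qquad \Delta=\hat r-r.$$
Let $\mathsf{Adm}$ be the event that both $U$ and $U_\star$ are admissible, and set $L=160\log(K^4n)$.

**Lemma B.1 (Admissibility).** For every $G$, the map $U_\star$ is admissible with probability at least $1-1/n$.

**Lemma B.2 (Distant Embeddings Lose).** Over $G$ and the data jointly,
$$\mathbb P\big(\mathsf{Adm},\ \|\Delta\|^2\ge L,\ \mathcal L(U)\le\mathcal L(U_\star)\big)\le e^{-L/160}.$$

**Lemma B.3 (Errors Give Distant Embeddings).** Let $\mathcal E_0=C_0H^4\iota^2\log(Kn)/\gamma$, with $C_0$ a large universal constant. For every $G$ such that ${\rm err}_\eta(U,\rho)\ge\mathcal E_0$,
$$\mathbb P\big(\mathsf{Adm},\ \|\Delta\|^2<L\mid G\big)\le1/(Kn).$$

Suppose $U_\star$ is admissible and ${\rm err}_\eta(\widehat U,\rho)\ge\mathcal E_0$. Then $\widehat U$ realizes the event in Lemma B.2 or the event in Lemma B.3. For each $(G,T,\rho)$, Lemmas B.1 and B.3, with a union bound over $U$, contribute at most $2/n$. For Lemma B.2, bound the maximum over $(T,\rho)$ by a sum before averaging over $G$. There are at most $K^4$ triples $(T,\rho,U)$, so this contributes at most $1/n$. The left side in Theorem 3.3 is therefore at most $\mathcal E_0+3/n\le2\mathcal E_0$. ∎

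We use one consequence of the noise repeatedly. Put $R=\sqrt{6\iota}$. Let $y$ be any point determined before $\xi_h$ is drawn. Integrating over the $d$ noisy coordinates gives
$$\mathbb E\big[e^{-|z_h-y|^2/(18R^2\eta^2)}\mid{\rm past}\big]\le\big(1+(3R\eta)^{-2}\big)^{-d/2}=\theta.$$
Hence
$$\mathbb E[k(z_h,y)\mid{\rm past}]\le\theta,\qquad \mathbb P(|z_h-y|\le3R\eta\mid{\rm past})\le\sqrt e\,\theta.\tag{4}$$

**Proof of Lemma B.1.** The residual condition fails with probability at most $2nHe^{-2\iota}$.

Fix $t$ and condition on its episode. Let $\Sigma_t$ be the sum of $k(z_t,z_{t'})$ over transitions $t'$ in the other episodes. By (4), it is a sum of at most $nH$ adapted $[0,1]$-valued variables with conditional means at most $\theta$. Thus $\mathbb Ee^{\Sigma_t}\le e^{2nH\theta}$, and $\Sigma_t\le2nH\theta+2\iota$ except with probability $e^{-2\iota}$.

The norm of a symmetric nonnegative matrix is at most its largest row sum. If the bound on $\Sigma_t$ holds for all $t$, the norm in Definition 3.2 is at most
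$$\beta^2(H+2nH\theta+2\iota)\le\frac1{5\iota}+\frac2{5\iota}+\frac2{5H}\le1.$$
The total failure probability is at most $3nHe^{-2\iota}\le1/n$. ∎

**Proof of Lemma B.2.**

*Step 1: a Gaussian inequality.* Let $u$ be standard Gaussian in finite dimension. Let $v=v_0+Qu$, with ${\rm tr}\,Q=0$ and $\|Q\|\le1/2$. We claim
$$\mathbb E\exp\big(\tfrac12\langle u,v\rangle-\tfrac54\|v\|^2\big)\le1.\tag{5}$$
The change of variables $u\mapsto u-v$ gives
$$\mathbb E\exp\big(\langle u,v\rangle-\tfrac12\|v\|^2\big)=\frac1{\det(I-Q)}=\exp\sum_{j\ge2}\frac{{\rm tr}\,Q^j}{j}\le e^{\|Q\|_F^2},$$
where we used $|{\rm tr}\,Q^j|\le\|Q\|_F^2\|Q\|^{j-2}$. Also,
$$\mathbb Ee^{-2\|v\|^2}\le\det(I+4Q^\top Q)^{-1/2}\le e^{-\|Q\|_F^2}.$$
Indeed, this Gaussian integral is largest at $v_0=0$, and $\log(1+x)\ge x/2$ on $[0,1]$. Cauchy–Schwarz applied to the two displays proves (5).

*Step 2: the posterior of $G$.* Fix the data and work in the span of all $\Phi(z_t)$ and $\Phi(\hat z_t)$. At these points we can write $G(z)=\langle\zeta,\Phi(z)\rangle$, where $\zeta$ is standard Gaussian under the prior. Put
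$$A=\beta^2\sum_t\Phi(z_t)\Phi(z_t)^\top,\qquad \hat A=\beta^2\sum_t\Phi(\hat z_t)\Phi(\hat z_t)^\top,\qquad M=I+A.$$
These depend only on the data, and ${\rm tr}\,A={\rm tr}\,\hat A=\beta^2nH$. We may assume $\|A\|,\|\hat A\|\le1$, since otherwise $\mathsf{Adm}$ fails.

The quantities $y_t=w_t+\beta G(z_t)$ and $\hat y_t=\hat w_t+\beta G(\hat z_t)$ are residuals with respect to $f'$. They too depend only on the data. Neither the emission kernels nor $\rho$ depend on $G$. The posterior density of $\zeta$ is therefore proportional to
$$\exp\Big(-\tfrac12\|\zeta\|^2-\tfrac12\sum_t\big(y_t-\beta\langle\zeta,\Phi(z_t)\rangle\big)^2\Big).$$
Thus $\zeta=m+M^{-1/2}u$, where $m=M^{-1}\beta\sum_ty_t\Phi(z_t)$ and $u$ is standard Gaussian given the data. It follows that
$$\zeta-r=M^{1/2}u,\qquad \Delta=\Delta_0-(\hat A-A)M^{-1/2}u,$$
with $\Delta_0$ determined by the data.

*Step 3: comparing scores.* Since $\mathcal L(U)=\frac12\|\hat r\|^2-\langle\zeta,\hat r\rangle$,
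$$\mathcal L(U)-\mathcal L(U_\star)=\tfrac12\|\Delta\|^2-\langle M^{1/2}u,\Delta\rangle.$$
Apply (5) to $v=M^{1/2}\Delta/20$. Its linear part is $Q=-M^{1/2}(\hat A-A)M^{-1/2}/20$, which has trace zero and norm at most $\sqrt2/20$. If $\mathcal L(U)\le\mathcal L(U_\star)$, then
$$\tfrac12\langle u,v\rangle-\tfrac54\|v\|^2\ge\big(\tfrac1{80}-\tfrac1{160}\big)\|\Delta\|^2=\|\Delta\|^2/160.$$
Markov's inequality, followed by averaging over the data, proves the lemma. ∎

**Proof of Lemma B.3.** Fix $G$, so that the episodes are i.i.d. Put $\varepsilon={\rm err}_\eta(U,\rho)$, $B=2\sqrt\iota$, $N=2H$ and $b=1/(2N)$. Our choice of $R$ gives
$$4NBe^{-R^2/2}\le b/(4n).\tag{6}$$
Let $[\cdot]$ denote clipping to $[-B,B]$, and define
$$X_i=\beta\sum_{h<H}\big([\hat w_{i,h}]\Phi(\hat z_{i,h})-[w_{i,h}]\Phi(z_{i,h})\big).$$
On $\mathsf{Adm}$ we have $\Delta=\sum_iX_i$. Draw an independent second batch and put $\widetilde X_i=X_i-X_i'$.

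*Step 1: errors at different times cannot cancel.* Concatenate the two episodes that define $\widetilde X_i$. Index their transitions in time order by $j=1,\dots,N$. Let $\mathsf{Sep}$ be the event that
$$|z_j-z_l|>3R\eta\quad\text{and}\quad|z_j-\hat z_l|>3R\eta\qquad\text{for all }l<j.$$
By (4), it fails with probability at most $\sqrt e\,N^2\theta\le7H^2\theta$.

Fix $p\in[1/n,1)$. Let $\tau$ be the first $j$ with $|\hat z_j-z_j|^2>p\eta^2$. We claim that if $\tau$ exists, $\mathsf{Sep}$ holds, and $|w_j|\ge b$ for all $j\ge\tau$, then
$$\|\widetilde X_i\|^2\ge\beta^2b^2p/8.\tag{7}$$

Suppose first that some $z_j$ with $j\ge\tau$ has no undone point within distance $R\eta$. Then (6) gives
$$|\langle\widetilde X_i,\Phi(z_j)\rangle|\ge\beta\big(b-2NBe^{-R^2/2}\big)\ge\beta b/2,$$
which implies (7).

Otherwise, each $j\ge\tau$ has an index $l(j)$ with $|\hat z_{l(j)}-z_j|\le R\eta$. By $\mathsf{Sep}$, the map $l$ is injective and $l(j)\ge j$. Downward induction from $N$ gives $l(j)=j$. Together with the definition of $\tau$, this shows that $|\hat z_j-z_j|\le R\eta$ for every $j$. Hence all points with index different from $\tau$ are farther than $R\eta$ from both $z_\tau$ and $\hat z_\tau$.

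Put $\kappa=k(z_\tau,\hat z_\tau)$ and $v=\Phi(z_\tau)-\kappa\Phi(\hat z_\tau)$. Then $v\perp\Phi(\hat z_\tau)$ and
$$\langle v,\Phi(z_\tau)\rangle=\|v\|^2=1-\kappa^2\ge1-e^{-p}\ge p/2.$$
Using (6) and $p\ge1/n$,
$$|\langle\widetilde X_i,v\rangle|\ge\beta\big(b\|v\|^2-4NBe^{-R^2/2}\big)\ge\beta b\|v\|^2/2.$$
This proves (7) in the second case.

*Step 2: the summands are large.* The event $\{\tau=j\}$ is determined before $w_j,\dots,w_N$ are drawn, and these are independent standard Gaussians. They all have absolute value at least $b$ with conditional probability at least $1-Nb=1/2$.

Let $Z=\min\{1,\max_{j\le H}|\hat z_j-z_j|^2/\eta^2\}$, so that $\mathbb EZ=\varepsilon$. Let $Y_i=\min\{1,8\|\widetilde X_i\|^2/(\beta b)^2\}$. By (7),
$$\mathbb P(Y_i\ge p)\ge\tfrac12\mathbb P(Z>p)-7H^2\theta.$$
Integrating over $p\in[1/n,1)$ gives $\mathbb EY_i\ge\varepsilon/2-8H^2/\gamma\ge\varepsilon/4$. By the multiplicative Chernoff bound, $\sum_iY_i\ge n\varepsilon/8$ except with probability $e^{-n\varepsilon/32}$. In that case,
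$$S:=\sum_i\|\widetilde X_i\|^2\ \ge\ S_0:=\frac{\gamma\varepsilon}{5120H^3\iota}.$$

*Step 3: errors in different episodes cannot cancel.* On $\mathsf{Adm}$, Cauchy–Schwarz gives, for every unit vector $v$,
$$\sum_i\langle X_i,v\rangle^2\le2HB^2\langle v,(A+\hat A)v\rangle\le16H\iota.$$
Let $F$ be the event in the lemma. For $C_0$ large, $L\le S_0/8$. If both batches lie in $F$, then $\|\sum_i\widetilde X_i\|^2\le S_0/2$, and the Gram matrix of the $\widetilde X_i$ has norm at most $64H\iota$.

We use the following case of the Hanson–Wright inequality [Rudelson and Vershynin, 2013, Theorem 1.1]. If $P\ne0$ is positive semidefinite and $\chi$ is a vector of independent uniform signs, then
$$\mathbb P\big(\chi^\top P\chi\le\tfrac12{\rm tr}\,P\big)\le2\exp(-c\,{\rm tr}\,P/\|P\|).$$
The $\widetilde X_i$ are independent and symmetric. Multiplying them by independent signs preserves their joint law. It also leaves $S$ and the norm of their Gram matrix unchanged. Applying the inequality conditionally on the $\widetilde X_i$ gives
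$$\mathbb P(F\mid G)^2\le e^{-n\varepsilon/32}+2\exp\big(-c\gamma\varepsilon/(H^4\iota^2)\big)\le(Kn)^{-2}$$
for $C_0$ large. ∎

## C Proofs of the Transfer Guarantees

**Proof of Theorem 3.4.** Apply Theorem 3.3 with $\mathcal R=\{\pi\circ U:\pi\in\Pi,U\in\mathcal U\}$. Put $\varepsilon_j={\rm err}_\eta(U_{j+1},\pi\circ U_j)$. Given $(g,G)$ and the earlier rounds, round $j$ uses a fresh batch from a member of $\mathcal R$. Therefore $\mathbb E\max_{T,\pi}\mathbb E\varepsilon_j\le\mathcal E$.

Fix $U_0,\dots,U_H$ and run a fresh episode with $\pi\circ U_\star$. At each step $h$, and for each $j$, also draw a shadow action from $\pi_h(\cdot|U_j(x_h))$, maximally coupled to the actual action. Let $\tau_j$ be the first step at which the two differ, with $\tau_j=H$ if they never do. Through the observation at step $\tau_j$, this episode can be coupled to coincide with an episode of $\pi\circ U_j$.

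Fix $j$ and write $p_h=|U_{j+1}(x_h)-s_h|/\eta$. Given the history through $x_h$, shadow action $j+1$ differs with probability at most $\Lambda\eta p_h$. Hence
$$
\begin{aligned}
\mathbb P(\tau_{j+1}\le\tau_j,\ \tau_{j+1}<H)
&\le\mathbb P(\exists h<H:\ h\le\tau_j,\ p_h>1)+\Lambda\eta\sum_{h<H}\mathbb E\big[\mathbf 1\{h\le\tau_j\}\min\{1,p_h\}\big]\\
&\le\varepsilon_j+\Lambda H\eta\sqrt{\varepsilon_j}.
\end{aligned}
$$
If none of these $H$ events occurs, then $\tau_{j+1}\ge\min\{H,\tau_j+1\}$ for every $j$, so $\tau_H=H$. In that case $\pi\circ U_H$ and $\pi\circ U_\star$ earn the same return. Sum over $j$ and apply Jensen's inequality. ∎

**Proof of Corollary 3.5.** The spectral density of $e^{-|z|^2/2t}$ on $\mathbb R^D$ is $(t/2\pi)^{D/2}e^{-t|\nu|^2/2}$. For $t\le\eta^2$, it is at least $(t/\eta^2)^{D/2}$ times the spectral density of $k_\eta$. Thus, for $\eta\le1$, the covariance (1) dominates $\beta_0^2k_\eta$ with
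$$\beta_0^2=\sigma^2\,\mathbb E\big[(t/\eta^2)^{D/2}\mathbf 1\{t\le\eta^2\}\big]\ge\frac{\sigma^2\eta^{2\alpha}}{e\,\Gamma(\alpha)(\alpha+D/2)}.$$
The stated $\eta$ gives $1/\theta\ge n^{d/(2\alpha+d)}$. Hence $\gamma\ge c_\alpha\sigma^2n^{d/(2\alpha+d)}/(D\iota^\alpha)$, which bounds $\mathcal E$. Requiring each term of (3) to be at most $\epsilon/2$ gives the sample size. ∎

**Proof of Corollary 3.6(a).** Appendix B conditions on $g'$, so the source policy may depend arbitrarily on $g'$. Choose $\pi$ to be nearly optimal for $f'$ among $\Lambda$-Lipschitz policies. For any policy $\pi'$, Pinsker's inequality gives
$$|V_f^{\pi'}-V_{f'}^{\pi'}|^2\le\frac{\beta^2}4\sum_{h<H}\mathbb E_{f'}^{\pi'}G(z_h)^2.$$
Under $f'$, the trajectory law of $\pi'$ has density at most $|\mathcal A|^H$ with respect to that of the uniform policy. By Jensen's inequality,
$$\mathbb E_{f'}^{\pi'}G(z_h)^2\le4\log\Big(|\mathcal A|^H\,\mathbb E^{\rm unif}_{f'}e^{G(z_h)^2/4}\Big).$$
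The right side does not depend on $\pi'$. Since $\mathbb E_Ge^{G(z)^2/4}=\sqrt2$, its mean over $G$ is at most $4H\log(2|\mathcal A|)$. Planning in $f'$ therefore loses at most $2\beta H\sqrt{\log(2|\mathcal A|)}$ in expectation, plus an arbitrarily small optimization error. The claim follows from $\beta^2\le\beta_0^2/(5H\iota)$. ∎

**Proof of Corollary 3.6(b).** A candidate acts by drawing $a\sim\pi_h(\cdot|U(x_h))$ and playing a fixed preimage of $a$ under $W(x_h,\cdot)$. During data collection, replace the action at one uniformly random step by a uniform element of $\mathcal A'$. Use $\hat z_h=(U(x_h),W(x_h,a_h'))$ in the score. Appendix B applies unchanged, with the error measured by $|\hat z_h-z_h|$.

In the proof of Theorem 3.4, set $p_h=\infty$ whenever $W_{j+1}(x_h,\cdot)\ne W_\star(x_h,\cdot)$. A uniform action at step $h$ exposes such a disagreement with probability at least $1/|\mathcal A'|$, and then $|\hat z_h-z_h|\ge\eta$. Before this action, the episode follows the unmodified candidate $j$. Summing over $h$ shows that, under that candidate,
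$$\mathbb E\min\{1,\max_hp_h^2\}\le H|\mathcal A'|\varepsilon_j.$$
The same coupling, applied to the executed source actions, completes the proof. ∎

## D Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Constants here depend on $(d,\alpha)$. The targets will display the state next to an imitation of it, in an unknown order.

*The source.* Write $s^{(1)}=\langle\mathbf e_1,s\rangle$. The reward is $as^{(1)}-1$ clipped to $[0,1]$. The policy $\pi$ plays $+1$ with probability $(1+s^{(1)})/2$ clipped to $[0,1]$. It is optimal and $1$-Lipschitz.

For $\lambda\in(0,1]$, let $\Omega=[2,2+\lambda]^d\cup[-2-\lambda,-2]^d$ and $\mu=\mathbb P(s_0\in\Omega)$. Then $c\lambda^d\le\mu\le\lambda^d$. Define $\|F\|^2=\sum_a\mathbb E[F(s_0,a)^2\mid s_0\in\Omega]$.

*A finite set of imitations.* Divide each cube of $\Omega$ into $q^d$ subcubes of side $u=\lambda/q$. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\ell=\lfloor\alpha\rfloor+1$ on each subcube, for each action. Then $\dim\mathcal V\le Cq^d$.

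By (1), the spectral measure of $g(\cdot,a)$ is $\sigma^2$ times the law of $\nu=\xi/\sqrt t$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $t$. Taylor's theorem approximates $e^{i\langle\nu,s\rangle}$ on each subcube to within $C(|\nu|u)^\ell$. The spectral representation therefore gives
$$\mathbb E\,{\rm dist}(g,\mathcal V)^2\le C\,\mathbb E\min\{1,(|\xi|^2u^2/t)^\ell\}\le Cu^{2\alpha}.$$
The last step uses $\int_0^\infty\min\{1,(v/t)^\ell\}\,t^{\alpha-1}dt=Cv^\alpha$. Also $\mathbb E\|g\|^2\le2$.

Let $\mathcal G$ be a $1/(4\sqrt n)$-net of the ball of radius $3$ in $\mathcal V$, with $\log|\mathcal G|\le Cq^d\log n$. By Markov's inequality and Pythagoras' theorem, with probability at least $1/2$ some $\tilde g\in\mathcal G$ satisfies
$$\|g-\tilde g\|^2\le C_1u^{2\alpha}+1/(16n).\tag{8}$$

*The targets.* Put $J=q^d$. There is one target for each $\tilde g\in\mathcal G$ and $\omega\in\{0,1\}^J$. Each episode draws a uniform context $j\in[J]$. If $s_0\notin\Omega$, set $\tilde s_h=s_h$. Otherwise set
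$$\tilde s_0=-s_0,\qquad \tilde s_1=\tilde g(-s_0,a_0)\mathbf e_1+\xi',$$
with fresh noise $\xi'\sim\mathcal N(0,I_d)$.

The observation $x_h$ consists of $J$ blocks, all zero except block $j$. That block is $(s_h,\tilde s_h)$ if $\omega_j=0$ and $(\tilde s_h,s_h)$ otherwise. The undo map sums the halves selected by $\omega$, so it is linear. The family does not depend on $g$, and $\log|\mathcal T|\le C_2q^d\log n$. Choose
$$q=\Big\lfloor\Big(\frac{\log K}{C_2\log n}\Big)^{1/d}\Big\rfloor\ge1,\qquad \lambda=\min\{1,\ c_1q\,n^{-1/(2\alpha+d)}\}.$$

*Indistinguishability.* Fix $g$ and $\tilde g$ satisfying (8). Compare two vectors $\omega$ that differ only in coordinate $j$. By symmetry, $x_0$ has the same law under both. The conditional law of $x_1$ changes only in context $j$ with $s_0\in\Omega$. There the active block of $x_0$ is $(y,-y)$ for some $y$. Given the action $a$, the two Gaussian laws of the next block have KL divergence
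$$\tfrac12(g-\tilde g)(y,a)^2+\tfrac12(g-\tilde g)(-y,a)^2.$$
By the chain rule, the divergence between the two laws of the learner's transcript is at most
$$\frac{n\mu}{J}\|g-\tilde g\|^2\le C_1n(\lambda/q)^{2\alpha+d}+\frac1{16}\le\frac12$$
for $c_1$ small. Their total variation distance is at most $1/2$.

*The loss.* At the block $(y,-y)$ with $y\in\Omega$, the two possible states are at distance at least $4$. Each action earns $1$ at one of them and $0$ at the other. Thus, for either loss and any output, the conditional losses under $\omega_j=0$ and $\omega_j=1$ sum to at least $1$. Losses are nonnegative everywhere.

Pairing the vectors $\omega$ along each coordinate shows that the expected loss, averaged over $\omega$, is at least
$$\sum_{j=1}^J\frac\mu J\cdot\frac12\Big(1-\frac12\Big)=\frac\mu4.$$
Averaging over $g$ gives at least $\mu/8\ge c\lambda^d$, which is the stated bound.

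For the second remark in Section 4, fix $g$ and take $\tilde g=g$, $J=1$ and $\lambda=1$. The divergence is then zero for every $n$. ∎

**Proof of Proposition 4.2.**

(a) In $n$ episodes the learner obtains $2n$ adaptively placed evaluations of $g$, each with unit Gaussian noise. For a fresh $s_0$, let $m_a$ be the posterior mean of $g(s_0,a)$. The posterior expected return of action $a$ is at most $1/2+|m_a|$.

Let $\mathbf K$ be the Gram matrix of the evaluated points, and let $\mathbf k_a$ list their covariances with $(s_0,a)$. The law of total variance and the Gaussian posterior formula give
$$\mathbb Em_a^2=\mathbb E\big[\mathbf k_a^\top(\mathbf K+I)^{-1}\mathbf k_a\big]\le\mathbb E|\mathbf k_a|^2\le2n\sup_y\mathbb Ee^{-|s_0-y|^2}=2n\,3^{-d/2}.$$
The expected value is therefore at most $1/2+2\sqrt{n3^{-d/2}}$, which proves (a).

(b) Consider the policy that draws $s'\sim\mathcal N(s,I_d/d)$ and plays the sign of $g(s',1)-g(s',-1)$. It is $\sqrt d$-Lipschitz for every $g$. Given $(s_0,s')$, this difference has correlation
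$$\varrho=\tfrac12\sqrt{1-e^{-2}}\;e^{-|s'-s_0|^2/2}$$
with $g(s_0,1)+\langle\mathbf e_1,\xi_1\rangle$. By symmetry between the actions and the Gaussian quadrant formula, the expected value of the policy is
$$\frac12+\frac{\mathbb E\arcsin\varrho}{\pi}\ge\frac12+\frac{\sqrt{1-e^{-2}}}{2\pi\sqrt e}>0.58.$$
Apply Corollary 3.6(a) with $\eta=1$, $\Lambda=\sqrt d$ and $\beta_0=0.01$. Its extra term is below $0.02$. For $n$ polynomial in $d$ and $d$ large, we have $1/\theta\ge n$, so $\gamma=n\beta_0^2$. Some $n=\widetilde O(d\log K)$ then makes (3) at most $0.01$. ∎
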